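\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\E}{\mathbf{E}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]
\noindent\textbf{#1:}}{$\Box$\par\end{trivlist}}

\title{Stationary Ternary Coding of the Santa Fe Process:\\
  A Short Proof for All Exponents $\alpha>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\thispagestyle{empty}

\begin{abstract}
  D\k{e}bowski constructed a stationary finite-energy process over three
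  symbols such that a block of length $n$ reveals at least of the order of
  $n^{1/\alpha}$ independent shift-invariant random bits. It is the
  stationary mean of a variable-length encoding of the Santa Fe process
  with exponent $\alpha>1$, and his proof assumes that $\zeta(\alpha)>4$.
  We give a short proof, for the same process and code, that works for
  every $\alpha>1$. Finite energy is obtained by summing one geometric
  series, and the number of revealed bits is bounded by computing one mean
  waiting time. We also include a direct proof of the underlying general
  theorem, that variable-length coding preserves asymptotic mean
  stationarity when the expansion rate is almost surely positive and
  finite.
  \\[1em]
  \textbf{Running head}: Ternary Coding of the Santa Fe Process
\end{abstract}
\end{titlepage}

\section{Introduction}
\label{secIntro}

Consider countable alphabets $\XX$ and $\YY$. We write $\YY^*$ for the set
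of finite strings over $\YY$, including the empty string $\lambda$, and
$\abs{u}$ for the length of a string $u$. The spaces $\XX^\ZZ$ and
$\YY^\ZZ$ carry their product $\sigma$-fields and the shift
$(Tx)_i:=x_{i+1}$. Blocks are written $x_k^m:=x_k\dots x_m$ and
$x^n:=x_1^n$, and cylinder sets are $[u]:=\{x:x^{\abs{u}}=u\}$. A function
$f:\XX\to\YY^*$ acts on two-sided sequences by concatenation,
\begin{align*}
  f^\ZZ(x):=\dots f(x_{-1})f(x_0)\,\mathbf{.}\,f(x_1)f(x_2)\dots,
\end{align*}
where position $1$ comes immediately after the dot.

This operation, called variable-length coding, usually destroys
stationarity, so a wider class of measures is needed. Following Gray and
Kieffer \cite{GK80}, a probability measure $\mu$ is \emph{asymptotically
mean stationary} (AMS) when
\begin{align}
  \label{Mean}
  \bar\mu(A):=\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\mu(T^{-i}A)
\end{align}
exists for every measurable $A$. In that case $\bar\mu$ is a stationary
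probability measure \cite{GK80}, the \emph{stationary mean} of $\mu$. It is
immediate from (\ref{Mean}) that
\begin{align}
  \label{Invar}
  \bar\mu(A)=\mu(A)\quad\text{whenever } T^{-1}A=A.
\end{align}

D\k{e}bowski \cite{D10} developed the variable-length coding of AMS
measures in order to exhibit a process $\bar Y=(\bar Y_i)_{i\in\ZZ}$, on a
space with probability $\bar P$, that has the following properties:
\begin{itemize}
\item[(a)] Its alphabet is finite.
\item[(b)] It is stationary.
\item[(c)] It has \emph{finite energy} \cite{S97}, that is, for some
  $M<\infty$ and $c<1$ and for all strings $u,v$,
  \begin{align*}
    \bar P(\bar Y\in[uv])\le Mc^{\abs{v}}\bar P(\bar Y\in[u]).
  \end{align*}
\item[(d)] There are independent fair bits $(\bar Z_k)_{k\in\NN}$,
  measurable with respect to the shift-invariant $\sigma$-field of
  $\bar Y$, functions $\bar s_k$, and an exponent $\beta\in(0,1)$ such that
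  \begin{align}
    \label{Predict}
    \lim_{n\to\infty}
    \bar P\bigl(\bar s_k(\bar Y_{i+1}^{i+n})=\bar Z_k\bigr)&=1,
    && i\in\ZZ,\ k\in\NN,
    \\
    \label{PowerLaw}
    \liminf_{n\to\infty}n^{-\beta}\abs{\bar U_\delta(n)}&>0,
    && \delta\in(1/2,1),
  \end{align}
  where $\bar U_\delta(n):=\{k\in\NN:
  \bar P(\bar s_k(\bar Y^n)=\bar Z_k)\ge\delta\}$.
\end{itemize}
One thinks of $\bar Y$ as a text and of the bits $\bar Z_k$ as facts that
the text keeps restating. By \cite[Theorem 1]{D11}, these properties force
a power-law growth of the vocabulary of certain minimal grammars for the
text. The construction starts from a source over an infinite alphabet.

\begin{example}[Santa Fe process \cite{D09,D11}]
  \label{exSantaFe}
  Fix $\alpha>1$. Let the variables $K_i$, $i\in\ZZ$, and $Z_k$,
  $k\in\NN$, be mutually independent, with
  \begin{align*}
    P(K_i=k)=p_k:=k^{-\alpha}/\zeta(\alpha),
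    \qquad
    P(Z_k=0)=P(Z_k=1)=1/2,
  \end{align*}
  where $\zeta(\alpha):=\sum_{k\ge1}k^{-\alpha}$. The Santa Fe process is
  the stationary process $X=(X_i)_{i\in\ZZ}$ over $\XX=\NN\times\{0,1\}$
  given by $X_i:=(K_i,Z_{K_i})$.
\end{example}

To pass to the alphabet $\YY=\{0,1,2\}$, let $b(k)$ be the binary expansion
of $k$ with the leading $1$ deleted. Thus $b:\NN\to\{0,1\}^*$ is a
bijection and
\begin{align}
  \label{Dyadic}
  2^{\abs{b(k)}}\le k<2^{\abs{b(k)}+1}.
\end{align}
The code used in \cite{D10} is
\begin{align}
  \label{Code}
  f(k,z):=b(k)z2.
\end{align}
For $y\in\YY^*\cup\YY^\ZZ$ and $z\in\{0,1\}$, put $\bar s_k(y):=z$ if $y$
contains the substring $2f(k,z)$ but not the substring $2f(k,1-z)$. If
there is no such $z$, put $\bar s_k(y):=2$. Our aim is to prove the
following statement.

\begin{proposition}
  \label{theoMain}
  Let $X$ be the Santa Fe process with any $\alpha>1$ and let $f$ be the
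  code (\ref{Code}). Then the distribution $\nu$ of $Y:=f^\ZZ(X)$ is AMS,
  and a process $\bar Y$ with distribution $\bar\nu$ has properties
  (a)--(d) with $\beta=1/\alpha$ and $\bar Z_k:=\bar s_k(\bar Y)$.
\end{proposition}

This is \cite[Proposition 1.4]{D10} without its hypothesis
$\zeta(\alpha)>4$, which confines $\beta$ to values above $0.7728\ldots$
In particular, it covers the value $\beta=1/2$ that Hilberg suggested for
natural language, see the discussion in \cite{D11}.

The proof has three steps, which compare with earlier work as follows:
\begin{enumerate}
\item[(i)] \emph{The stationary mean exists} (Section \ref{secMean}). We
  prove this in the full generality of \cite[Proposition 2.3]{D10}, by
  squeezing a relative frequency between two ratios of ergodic sums. The
  ratio already occurs in \cite{D10}. There it is used to define a
  candidate measure, which is shown to be countably additive and stationary
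  and to dominate $\nu$, and then a domination criterion for AMS measures
  is invoked. The squeeze makes these steps unnecessary. It is a standard
  device, and we claim no new idea here. Formula (\ref{Palm}) below goes
  back to \cite[Example 6]{GK80}, and related frequency arguments are found
  in \cite{TBH09} and \cite[Section 4.2]{D24}.
\item[(ii)] \emph{The energy is finite} (Section \ref{secEnergy}). This is
  the main simplification. The route in \cite[Section 5]{D10} passes
  through a code-dependent notion of energy, a transfer theorem involving
  remainders and completion sets of strings, and estimates of two suprema
  over those sets. We observe instead that, after any string, each of the
  symbols $0$ and $1$ has conditional probability at least a fixed
  $\epsilon>0$. Then no symbol has conditional probability above
  $1-\epsilon$. That lower bounds of this Doeblin type yield finite energy
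  is known, see \cite[Theorem 5]{D16} and cf.\ \cite{KS94}. Our point is
  that the encoded Santa Fe process obeys such a bound.
\item[(iii)] \emph{Many bits can be predicted} (Section
  \ref{secPredict}). The mean waiting time for the $k$-th codeword is of
  order $k^\alpha$, so the error probability of $\bar s_k$ on a block of
  length $n$ is at most $Ck^\alpha/n$. This single inequality gives both
  (\ref{Predict}) and (\ref{PowerLaw}). The proof in \cite[Section 7]{D10}
  also uses (\ref{Palm}) and the Markov inequality. It needs in addition
  an auxiliary length-biased process, a truncation of the first codeword, a
  second confidence level, and a power law for the uncoded source taken
  from \cite{D11}.
\end{enumerate}

Beyond elementary probability and the fact quoted after (\ref{Mean}), we
use only the pointwise ergodic theorem. The other results of \cite{D10},
on invariant $\sigma$-fields, fix-free codes, finite energy under other
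codes, and block entropies, are neither needed nor reproved. Later work on
this coding includes \cite{D12,D24} and the monograph \cite{D21}, which we
know through the account in \cite{D24}. We are not aware of an earlier
proof of property (c) for this process when $\zeta(\alpha)\le4$.

\section{Stationary means of coded measures}
\label{secMean}

For a measurable function $g:\XX^\ZZ\to[0,\infty)$, define the
shift-invariant function
\begin{align*}
  \hat g:=\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}g\circ T^i.
\end{align*}
The pointwise ergodic theorem, in its version for nonnegative functions,
says that for a stationary probability measure these averages converge in
$[0,\infty]$ almost everywhere and that $\hat g$ and $g$ have the same
integral, see \cite[Chapter 9]{K97}. The set of convergence is invariant.
Hence, by (\ref{Invar}), the averages also converge almost everywhere for
every AMS measure.

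In this section $f:\XX\to\YY^*$ is arbitrary. It need not be injective and
may take the value $\lambda$. Put $l(x):=\abs{f(x_1)}$. The function
$\hat l$ is called the \emph{expansion rate}. For a measurable
$A\subset\YY^\ZZ$, let
\begin{align*}
  G_A(x):=\sum_{0\le r<l(x)}\ind{T^rf^\ZZ(x)\in A}
\end{align*}
on the invariant set where $f^\ZZ(x)$ is infinite in both directions, and
let $G_A(x):=0$ elsewhere.

\begin{proposition}[{\cite[Proposition 2.3]{D10}}]
  \label{theoAMS}
  Let $\mu$ be an AMS measure on $\XX^\ZZ$ such that $0<\hat l<\infty$
  holds $\mu$-almost everywhere. Then $\nu:=\mu\circ(f^\ZZ)^{-1}$ is an AMS
  probability measure on $\YY^\ZZ$ and
  \begin{align}
    \label{Ratio}
    \bar\nu(A)=\int\frac{\hat G_A}{\hat l}\,d\mu
    =\int\frac{\hat G_A}{\hat l}\,d\bar\mu.
  \end{align}
  For almost every $x$, the integrand is the limiting frequency of those
  $r\ge0$ for which $T^rf^\ZZ(x)\in A$.
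\end{proposition}
\begin{proof}
  Let $B_i$ be the set of $x$ for which $i$ is the least integer with
  $f(x_i)\ne\lambda$. The sets $B_i$ are disjoint shifts of one another, so
  they are $\bar\mu$-null. Their union is invariant, so it is also
  $\mu$-null. Together with $\hat l>0$, this shows that $f^\ZZ(x)$ is
  infinite in both directions for $\mu$-almost every $x$.

  For such an $x$, put $S_n:=\sum_{i=1}^n\abs{f(x_i)}$ and
  $N(m):=\sum_{0\le r<m}\ind{T^rf^\ZZ(x)\in A}$. Since
  $T^{S_i}f^\ZZ(x)=f^\ZZ(T^ix)$, we have
  $N(S_n)=\sum_{i=0}^{n-1}G_A(T^ix)$. So, $\mu$-almost everywhere,
  $N(S_n)/n\to\hat G_A(x)$ and $S_n/n\to\hat l(x)\in(0,\infty)$. Given a
  large $m$, choose $n$ with $S_n\le m<S_{n+1}$. Then
  \begin{align*}
    \frac{N(S_n)}{S_{n+1}}\le\frac{N(m)}{m}\le\frac{N(S_{n+1})}{S_n},
  \end{align*}
  and both bounds tend to $\hat G_A(x)/\hat l(x)$ as $m\to\infty$. The
  $\mu$-integral of $N(m)/m$ is $m^{-1}\sum_{r=0}^{m-1}\nu(T^{-r}A)$. Thus
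  bounded convergence shows that $\nu$ is AMS and gives the first equality
  in (\ref{Ratio}). The second follows from (\ref{Invar}), because the
  integrand is invariant.
\end{proof}

If $\mu$ is stationary and $\hat l$ equals a constant $L\in(0,\infty)$
almost everywhere, then (\ref{Ratio}) reduces to
\begin{align}
  \label{Palm}
  \bar\nu(A)=\frac1L\int G_A\,d\mu.
\end{align}

\section{A lower bound for the next binary digit}
\label{secEnergy}

From now on, $X$, $f$, $Y$, and $\nu$ are as in Proposition \ref{theoMain}.
The next lemma rests on the fact that all codewords beginning with a given
binary string have a total probability comparable to that of one short
codeword among them.

\begin{lemma}
  \label{theoDigit}
  Let $\epsilon:=8^{-\alpha}(1-2^{1-\alpha})>0$. For all $u\in\YY^*$ and
  $a\in\{0,1\}$,
  \begin{align}
    \label{Digit}
    \nu([ua])\ge\epsilon\,\nu([u]).
  \end{align}
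\end{lemma}
\begin{proof}
  Fix a sequence of bits $z=(z_k)_{k\in\NN}$ and let $\nu_z$ be the
  distribution of the concatenation of the independent identically
  distributed words $W_i:=f(K_i,z_{K_i})$. Since $\nu$ is a mixture of the
  measures $\nu_z$, it is enough to prove (\ref{Digit}) for $\nu_z$.

  First take a binary string $w$ of length $n\ge0$. The sequence
  $W_1W_2\dots$ begins with $w$ if and only if $w$ is a prefix of
  $b(k)z_k$, where $k=K_1$. For each $r\ge0$, at most $2^r$ numbers $k$
  have this property and satisfy $\abs{b(k)z_k}=n+r$. By (\ref{Dyadic}),
  each of them is at least $2^{n+r-1}$. Therefore
  \begin{align*}
    \zeta(\alpha)\,\nu_z([w])
    \le\sum_{r=0}^\infty2^r\,2^{-\alpha(n+r-1)}
    =\frac{2^{-\alpha(n-1)}}{1-2^{1-\alpha}}.
  \end{align*}
  On the other hand, the number $k$ with $b(k)=wa$ is less than $2^{n+2}$,
  so
  \begin{align*}
    \zeta(\alpha)\,\nu_z([wa])\ge2^{-\alpha(n+2)}.
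  \end{align*}
  Comparing the two bounds gives $\nu_z([wa])\ge\epsilon\,\nu_z([w])$.

  An arbitrary $u$ can be written as $u=u'w$, where $w$ is binary and $u'$
  is empty or ends with $2$. If $u'$ contains the symbol $2$ exactly $j$
  times, then $W_1W_2\dots$ begins with $u'$ if and only if
  $W_1\dots W_j=u'$. By independence,
  $\nu_z([u'v])=\nu_z([u'])\,\nu_z([v])$ for every string $v$. Taking
  $v=wa$ and $v=w$ reduces the claim to the binary case.
\end{proof}

It may be useful to see why no condition on $\zeta(\alpha)$ has appeared.
In \cite[Section 5]{D10}, the $\nu_z$-probability of a string $v$ of whole
codewords is first bounded by a multiple of $c^{\abs{v}}$, and this bound
is then summed over all completions of an unfinished codeword. The first
step requires $c^2\ge1/\zeta(\alpha)$, as repetitions of the codeword with
$k=1$ show, and the second requires $c<1/2$. These are compatible only for
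$\zeta(\alpha)>4$. Above, we summed the actual probabilities, and
$\zeta(\alpha)$ cancelled.

\section{Properties of the encoded Santa Fe process}
\label{secPredict}

Write $L_i:=\abs{f(X_i)}=\floor{\log_2K_i}+2$ and $S_n:=L_1+\dots+L_n$. The
variables $L_i$ are independent and identically distributed, and
$\E L_1^2<\infty$ because $\alpha>1$. Put $L:=\E L_1$.

\begin{proof}[Proof of Proposition \ref{theoMain}]
  \begin{itemize}
  \item[(a)--(b)] By the strong law of large numbers, the expansion rate
    equals $L$ almost surely. Proposition \ref{theoAMS} shows that $\nu$ is
    AMS. Its stationary mean $\bar\nu$ is a stationary measure on
    $\{0,1,2\}^\ZZ$ and is given by (\ref{Palm}).

  \item[(c)] Since $\nu(T^{-i}[u])=\sum_{s\in\YY^i}\nu([su])$, Lemma
    \ref{theoDigit} gives $\nu(T^{-i}[ua])\ge\epsilon\,\nu(T^{-i}[u])$ for
    $i\ge0$ and $a\in\{0,1\}$. Averaging over $i$, we get
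    $\bar\nu([ua])\ge\epsilon\,\bar\nu([u])$. Every symbol $a'\in\YY$
    differs from some $a\in\{0,1\}$, so
    \begin{align*}
      \bar\nu([ua'])\le\bar\nu([u])-\bar\nu([ua])
      \le(1-\epsilon)\,\bar\nu([u]).
    \end{align*}
    By induction, $\bar\nu([uv])\le(1-\epsilon)^{\abs{v}}\bar\nu([u])$ for
    all $u,v\in\YY^*$.

  \item[(d)] Fix $k$ and let $\tau:=\min\{i\ge2:K_i=k\}$, which is almost
    surely finite. The string $2f(k,Z_k)$ occupies positions
    $S_{\tau-1},\dots,S_\tau$ of $Y$. The string $2f(k,1-Z_k)$ occurs
    nowhere in $Y$, because the symbols $2$ mark exactly the ends of
    codewords and $f$ is injective. Hence $\bar s_k(Y)=Z_k$ almost surely.
    The functions $\bar s_k$ are shift-invariant on $\YY^\ZZ$. So the
    variables $\bar Z_k$ are measurable with respect to the shift-invariant
    $\sigma$-field of $\bar Y$ and, by (\ref{Invar}), they are independent
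    fair bits like the $Z_k$.

    Now consider the error set
    $A:=\{y\in\YY^\ZZ:\bar s_k(y^n)\ne\bar s_k(y)\}$. If $S_\tau\le n$,
    then every block $Y_{r+1}^{r+n}$ with $0\le r<L_1$ covers positions
    $S_{\tau-1},\dots,S_\tau$, since $r+1\le L_1\le S_{\tau-1}$. In that
    case $T^rY\notin A$ for all these $r$. Consequently,
    \begin{align*}
      G_A(X)\le L_1\ind{S_\tau>n}\le L_1S_\tau/n.
    \end{align*}
    The variable $S_\tau-L_1$ is a function of $K_2,K_3,\dots$, so it is
    independent of $L_1$. Also $L_i$ is independent of the event
    $\{\tau\ge i\}$, which gives Wald's identity
    \begin{align*}
      \E(S_\tau-L_1)=\sum_{i\ge2}\E\bigl[L_i\ind{\tau\ge i}\bigr]
      =L\sum_{i\ge2}(1-p_k)^{i-2}=L\,\zeta(\alpha)k^\alpha.
    \end{align*}
    Put $C:=L^{-1}\E L_1^2+L\,\zeta(\alpha)$. By stationarity and
    (\ref{Palm}), for every $i\in\ZZ$,
    \begin{align*}
      \bar P\bigl(\bar s_k(\bar Y_{i+1}^{i+n})\ne\bar Z_k\bigr)
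      =\bar\nu(A)
      \le\frac{\E L_1^2+L^2\zeta(\alpha)k^\alpha}{Ln}
      \le\frac{Ck^\alpha}{n}.
    \end{align*}
    This proves (\ref{Predict}). It also shows that
    $k\in\bar U_\delta(n)$ whenever $Ck^\alpha\le(1-\delta)n$. Thus
    \begin{align*}
      \abs{\bar U_\delta(n)}
      \ge\floor{\bigl((1-\delta)n/C\bigr)^{1/\alpha}},
    \end{align*}
    which yields (\ref{PowerLaw}) with $\beta=1/\alpha$.
  \end{itemize}
\end{proof}

\end{document}
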